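\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\RDP}{\mathrm{RDP}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{R\'enyi Differential Privacy and\\ Hypothesis Tests with Logarithmically Many Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential privacy can be read as a limit on the power of any test that tries to detect one person's data. Balle, Barthe, Gaboardi, Hsu and Sato found an obstacle to reading R\'enyi differential privacy (RDP) in this way: tests with a finite number $k$ of decisions do not determine the R\'enyi divergence. Indeed, a mechanism can meet every constraint that RDP puts on such tests and still have infinite divergence.

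We show that, for mechanisms on $n$ records and up to a small statistical distance, $\Theta(\log n)$ decisions are necessary and sufficient to characterize RDP of a fixed order $\alpha>1$. Any mechanism that passes these tests is close, on every input, to one that satisfies RDP with almost the same parameter. This holds for all data domains and output spaces. Binary tests determine the parameter up to an additive $(\log\log n)/(\alpha-1)+O(1)$, and this is tight. For statistical tasks, the worst-case ratio between the sample complexities under RDP and under its $k$-decision constraints is $\Theta((1+(\log n)/k)^{1/\alpha})$. No quasi-convex definition based on $k$-decision tests approximates RDP better.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS} bounds the effect that one record can have on the output of a computation. Its meaning is most easily conveyed through hypothesis testing~\cite{WZ,KOV}. An observer who tries to tell two adjacent datasets apart must have Type I and Type II errors in a prescribed \emph{privacy region}, and this requirement is equivalent to the definition. Allowing general convex regions leads to $f$-DP and Gaussian differential privacy (GDP)~\cite{DRS}.

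Many algorithms are instead analyzed with the R\'enyi divergence, through R\'enyi differential privacy (RDP)~\cite{Mironov} or its relatives zCDP and tCDP~\cite{BS,BDRS}. Balle, Barthe, Gaboardi, Hsu and Sato~\cite{BBGHS} asked whether these definitions can also be explained by tests. They defined the \emph{$k$-cut} of a divergence, which measures what is visible to a test with $k$ possible decisions, and called a divergence \emph{$k$-generated} when it equals its $k$-cut. They proved that the divergence behind differential privacy is $2$-generated, while the R\'enyi divergence is not $k$-generated for any finite $k$.

Later work determined exactly what RDP implies about binary tests~\cite{ALCKS,ZDW,Riess}. For zCDP, which bounds all orders at once, there is also a converse: Chen, Pandey and Awan~\cite{CPA} show that $\rho$-zCDP implies $\sqrt{8\rho}$-GDP, which in turn implies $4\rho$-zCDP. For RDP no such round trip exists, since a bound on the $k$-cut does not even make the divergence finite. This leaves open how much the separation of~\cite{BBGHS} matters. Does RDP rule out useful mechanisms that no test would object to? If so, how much additional data does it demand?

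We answer both questions with matching upper and lower bounds. The answers involve a quantity that the divergence does not see, the number $n$ of records. If a mechanism satisfies the $k$-cut of RDP, where $k$ is a large enough multiple of $\log n$, then changing its output with probability $1/n$ is enough to make it satisfy RDP itself, with almost the same parameter. For $k=o(\log n)$ this fails, even if a constant probability of change is allowed. In this sense R\'enyi differential privacy is \emph{$\Theta(\log n)$-generated}.

For a single pair of distributions one can simply delete the outputs with large privacy loss, as in approximate zCDP~\cite{BS}. The difficulty is to make one change per dataset that works for all its neighbors, of which there may be infinitely many. Moreover, deleting an output at one dataset makes the divergence infinite for every neighbor that keeps it. Known ways of strengthening the guarantee of a whole mechanism start from other hypotheses and pay for the size of the output space $Y$. The purification of Lin et al.~\cite{LWMW} needs $\delta$ to be small in terms of the dimension or cardinality of $Y$. The conversion to RDP of Blanc, Pires and Pitassi~\cite{BPP}, which builds on~\cite{BGH}, increases the sample size polynomially and depends on $\log\log|Y|$, necessarily so in their setting. Our construction uses the same $n$ records and has no dependence on the data domain or on $Y$.

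For fixed $\alpha>1$ and $\rho>0$, the results are the following.
\begin{enumerate}
\item[(1)] Tests with $O(\log(n/\tau))$ decisions characterize $(\alpha,\rho)$-RDP, up to statistical distance $\tau$ and a factor in $\rho$ as close to $1$ as desired (Theorem~\ref{thm:main}). The same holds for tCDP.
\item[(2)] With $k$ decisions and distance $1/n$, the worst-case loss in $\rho$ is $\frac{1}{\alpha-1}\log(1+\frac{\log n}{k})$ up to an additive constant (Theorems~\ref{thm:main} and~\ref{thm:hier}). The case $k=2$ gives a converse to the conversion rule from RDP to differential privacy (Corollary~\ref{cor:converse}).
\item[(3)] Every statistical task that can be solved with $n$ samples under the $k$-cut can be solved with $O(n(1+\frac{\log n}{k})^{1/\alpha})$ samples under RDP (Theorem~\ref{thm:samples}). One family of tasks shows that this is tight for all $k$ simultaneously (Theorem~\ref{thm:hier}).
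\item[(4)] No quasi-convex $k$-generated definition achieves a factor of smaller order (Theorem~\ref{thm:optimal}). In particular, no choice of trade-off function makes $f$-DP equivalent to RDP up to constant factors in sample size.
\end{enumerate}

\section{Background: R\'enyi divergence, $k$-cuts, and statistical tasks}

\subsection{Privacy definitions based on R\'enyi divergence}

As in~\cite{BBGHS}, $\prob(Y)$ is the set of discrete distributions on $Y$. A \emph{mechanism on $n$ records} is a map $\M\colon X^n\to\prob(Y)$, where $X$ and $Y$ are arbitrary nonempty sets. Datasets are \emph{adjacent}, written $x\sim x'$, if they differ in at most one coordinate. Two mechanisms are \emph{$\tau$-close} if, on every input, their outputs are within total variation distance $\tau$. Logarithms are natural. Throughout,
\[
\alpha>1\quad\text{is fixed, and}\quad \theta=\frac{\alpha}{\alpha-1}.
\]

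The R\'enyi divergence of order $\beta>1$ is
\[
D^\beta(P\|Q)=\frac1{\beta-1}\log\sum_y P(y)^\beta Q(y)^{1-\beta}.
\]
It satisfies the data-processing inequality, it is jointly quasi-convex, and it is at least the KL divergence~\cite{vEH}. Note that $\exp(D^\alpha(P\|Q)/\theta)$ is the norm of $P/Q$ in $L^\alpha(Q)$.

\begin{definition}[\cite{Mironov,BDRS}]
Let $\rho_\beta(\M)=\sup_{x\sim x'}D^\beta(\M(x)\|\M(x'))$. The mechanism $\M$ is \emph{$(\alpha,\rho)$-RDP} if $\rho_\alpha(\M)\le\rho$. It is \emph{$(\rho,\omega)$-tCDP} if $\rho_\beta(\M)\le\beta\rho$ for all $1<\beta<\omega$.
\end{definition}

\subsection{$k$-cuts and hypothesis tests}

\begin{definition}[\cite{BBGHS}]
The \emph{$k$-cut} of a divergence $\Delta$ is
\[
\overline{\Delta}^k(P\|Q)=\sup_{\gamma\colon Y\to\prob(\{1,\dots,k\})}\Delta(\gamma(P)\|\gamma(Q)).
\]
We call $\Delta$ \emph{$k$-generated} if $\Delta=\overline\Delta^k$.
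\end{definition}

Every $k$-cut satisfies the data-processing inequality, and for the R\'enyi divergence it is enough to consider deterministic rules $\gamma$~\cite{BBGHS}. The $k$-cut of a quasi-convex divergence is quasi-convex, being a supremum of quasi-convex functions. We write
\[
\rho^k_\beta(\M)=\sup_{x\sim x'}\overline{D^\beta}^k(\M(x)\|\M(x')),\qquad \rho_\beta^\infty(\M)=\rho_\beta(\M).
\]
These quantities are nondecreasing in $k$. The condition $\rho^2_\alpha(\M)\le\rho$ says that the errors of all binary tests lie in the privacy region of $(\alpha,\rho)$-RDP. Keeping one of the two terms in the $2$-cut gives Mironov's probability-preservation inequality~\cite{Mironov}:
\begin{equation}\label{eq:weak}
\overline{D^\alpha}^2(P\|Q)\le\rho\quad\Longrightarrow\quad P(S)^\theta\le e^\rho Q(S)\ \text{ for all }S\subseteq Y.
\end{equation}

No finite cut bounds the divergence. For a small $c>0$, let $P(j)=c\,2^{-(\alpha-1)j}$ and $Q(j)=c\,2^{-\alpha j}$ for $j\ge1$, and put the remaining mass on $0$. Each $j\ge1$ contributes $c$ to $\sum P^\alpha Q^{1-\alpha}$, so $D^\alpha(P\|Q)=\infty$. On the other hand, a set $S$ with least element $j\ge1$ has $P(S)=O(P(j))$ and $Q(S)\ge Q(j)$. It therefore contributes only $O(c)$ when merged into one decision, and the $k$-cut is $O(kc)$. In the other direction, $Q/P\le1+O(c)$.

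A binary test is a function $\varphi\colon Y\to[0,1]$, and $P(\varphi)$ denotes its mean under $P$. The set $Z(P,Q)$ of all points $(Q(\varphi),P(\varphi))$ is convex, contains $(0,0)$ and $(1,1)$, and is invariant under $(u,v)\mapsto(1-u,1-v)$.

\begin{theorem}[Blackwell~\cite{Blackwell}]\label{thm:blackwell}
Let $(P,Q)$ and $(P',Q')$ be pairs of distributions on finite sets. If $Z(P',Q')\subseteq Z(P,Q)$, then there is a randomized map $\gamma$ with $\gamma(P)=P'$ and $\gamma(Q)=Q'$.
\end{theorem}

\subsection{Statistical tasks}

Following~\cite{BGH,BPP}, a \emph{task} is a family of distributions $\mu\in\prob(X)$ together with a set of valid answers $V(\mu)\subseteq Y$ for each of them. A mechanism on $n$ records \emph{solves it with probability $p$} if, for every $\mu$ in the family, its output on $n$ independent samples from $\mu$ lies in $V(\mu)$ with probability at least $p$.

\section{Hypothesis Testing Interpretation of RDP}

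\begin{theorem}\label{thm:main}
For every $0<\eta\le1$ there is a constant $C=C(\alpha,\eta)$ with the following property. Let $\M\colon X^n\to\prob(Y)$ satisfy $\rho_\alpha^2(\M)\le\rho<\infty$, and let $0<\tau\le1/3$. Put
\[
\ell=\rho+\log(n/\tau),\qquad A_k=1+\eta+C\ell/k.
\]
Then there is a mechanism $\M'\colon X^n\to\prob(Y)$, $\tau$-close to $\M$, such that for all $1<\beta\le\alpha$ and all integers $k\ge2$,
\begin{equation}\label{eq:main}
\rho_\beta(\M')\le\min\Big\{A_k\,\rho_\beta^k(\M),\ \ \rho_\beta^k(\M)+\frac{\log A_k}{\beta-1}\Big\}.
\end{equation}
\end{theorem}

Take $k\ge\max\{2,C\ell/\eta\}$. Every $(\alpha,\rho)$-RDP mechanism has $\rho^k_\alpha\le\rho$, and by the theorem every mechanism with $\rho_\alpha^k\le\rho$ is $\tau$-close to an $(\alpha,(1+2\eta)\rho)$-RDP mechanism. This is the promised interpretation. The privacy guarantee of $\M'$ has no failure probability; $\tau$ affects only its accuracy.

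\subsection{The construction}

Fix any record $\star\in X$. For $T\subseteq\{1,\dots,n\}$, let $x^T$ be $x$ with the records in $T$ replaced by $\star$, and write $x^i$ for $x^{\{i\}}$. We use the parameters
\[
b=\frac{\tau}{3n},\qquad \sigma=\frac{\eta\tau^2}{n^2}\le\frac\tau3,\qquad \Lambda=C_0\ell,\qquad h(s)=\eta\,\big((s/\Lambda)^{1/6}-1\big)_+\quad(s\ge0),
\]
where $C_0=C_0(\alpha,\eta)$ is a large constant. Note that $\ell>1$.

First we blank each record with a very small probability. Let $T$ contain each index independently with probability $b$, and set
\[
P_x=\EE_T\,\M(x^T).
\]
By quasi-convexity, the mechanism $x\mapsto P_x$ satisfies every $k$-cut bound that $\M$ does. In particular \eqref{eq:weak} holds for all its adjacent pairs, so all $P_x$ have the same support. On this support define
\[
\lambda_x(y)=\max_{1\le i\le n}\log\frac{P_x(y)}{b\,P_{x^i}(y)},\qquad w_x(y)=e^{-h(\lambda_x(y))}.
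\]
On input $x$, the mechanism $\M'$ draws $y$ from $P_x$. It releases $y$ with probability $(1-\tau/3)\,w_x(y)$, and otherwise releases a new symbol $\bot$.

Withholding an output that depends too much on one record is familiar from propose-test-release~\cite{DL}. Here it is essential that $w_x$ never vanishes and that $h$ grows slowly.

\subsection{Analysis}

The purpose of blanking is that $n$ likelihood ratios now control the privacy loss against all neighbors of $x$. Proofs of the lemmas are in the appendix.

\begin{lemma}\label{lem:envelope}
For all $x\sim x'$ and $s\ge0$,
\[
P_x\le e^{\lambda_x}P_{x'}\qquad\text{and}\qquad P_{x'}(\lambda_x>s)\le(e^\rho/b)^{\alpha-1}e^{-\alpha s/\theta^2}.
\]
In particular, taking $x'=x$ shows that $\lambda_x\ge0$.
\end{lemma}

It is convenient to replace $D^\beta$ by the increasing function of it
\[
H^\beta(P\|Q)=\frac{e^{(\beta-1)D^\beta(P\|Q)}-1}{\beta-1}=\EE_Q\,f_\beta(P/Q),\qquad f_\beta(t)=\frac{t^\beta-1-\beta(t-1)}{\beta-1}.
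\]
The next lemma is the central step. Rejection shrinks both the numerator and the denominator of the likelihood ratio, and the lemma shows that the net effect is to discount large ratios by
\[
W(t)=\exp\big(-\tfrac12h(\log_+t)\big),\qquad\text{where }\log_+t=\max\{0,\log t\}.
\]

\begin{lemma}\label{lem:discount}
If $C_0$ is large enough, then $\M'$ is $\tau$-close to $\M$. Moreover, for $x\sim x'$, $L=P_x/P_{x'}$ and $1<\beta\le\alpha$,
\[
H^\beta(\M'(x)\|\M'(x'))\le e^{2\eta}\,\EE_{P_{x'}}[f_\beta(L)W(L)]+C_\alpha\sigma,
\]
where $C_\alpha$ depends only on $\alpha$.
\end{lemma}

After discounting, about $\ell$ scales of the likelihood ratio remain, and a test with $k$ decisions can examine any $k-1$ of them. Geometric binning of this kind is used in reverse data-processing inequalities for mutual information and for Hellinger-like divergences~\cite{BNOP,PJL}.

\begin{lemma}\label{lem:bins}
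There is $C'=C'(\alpha,\eta)$ such that, for all $P,Q$ with the same support, $L=P/Q$, $1<\beta\le\alpha$ and $k\ge2$,
\[
\EE_Q[f_\beta(L)W(L)]\le\sigma+e^\eta\,(1+C'\ell/k)\,\overline{H^\beta}^k(P\|Q).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the outputs of $\M$ on adjacent inputs are always within total variation distance $\tau/n$, then $\M$ is $\tau$-close to the constant mechanism $\M(\star,\dots,\star)$, and we take that as $\M'$.

Otherwise we use the construction above. Put $B=(e^{(\beta-1)\rho^k_\beta(\M)}-1)/(\beta-1)$. Pinsker's inequality, applied to the best binary test, gives $B\ge\rho_\beta^k(\M)\ge2\tau^2/n^2$. Hence $\sigma\le\eta B$. By Lemmas~\ref{lem:discount} and~\ref{lem:bins}, for all $x\sim x'$,
\[
H^\beta(\M'(x)\|\M'(x'))\le\big(e^{3\eta}(1+C'\ell/k)+(C_\alpha+e^2)\eta\big)B.
\]
If we run the construction with $\eta$ multiplied by a small constant depending on $\alpha$, the right side is at most $A_kB$ for a suitable $C$. With $u=e^{(\beta-1)\rho^k_\beta(\M)}\ge1$, this says
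\[
e^{(\beta-1)\rho_\beta(\M')}\le1+A_k(u-1)\le\min\{u^{A_k},A_ku\},
\]
which is \eqref{eq:main}. Finally, replacing $\bot$ by a fixed element of $Y$ increases neither the divergences nor the distance to $\M$.
\end{proof}

\section{A task that separates the $k$-cuts}

To show that Theorem~\ref{thm:main} is tight, we build a task that forces a mechanism to leak at $\Theta(\log n)$ different scales. In this section $m$ is an integer that is large enough in terms of $\alpha$.

\subsection{Predicting labels at many scales}

Let $T_m$ be the set of powers of two in $[m^{1/(4\alpha)},m^{1/(2\alpha)}]$. For $t\in T_m$ put $s_t=mt^{1-\alpha}$. Then
\[
|T_m|=\Theta(\log m),\qquad s_t\ge\sqrt m,\qquad \sum_{t\in T_m}t^{1-\alpha}\le\frac12 .
\]

\begin{definition}
For a nonempty $I\subseteq T_m$, the task $\T_{m,I}$ has one distribution $\mu_z$ for each labeling $z=(z_t)_{t\in I}$ with $z_t\in\{\pm1\}^{mt}$.
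\begin{itemize}
\item A record consists of a key $j_t\in\{1,\dots,mt\}$ and a label $e_t\in\{\pm1\}$ for each $t\in I$. Under $\mu_z$ the keys are independent and uniform, and $e_t=z_t(j_t)$.
\item An answer consists of a vector $a_t\in\{0,\pm1\}^{mt}$ with at most $5s_t$ nonzero entries for each $t\in I$. It is valid if $\langle a_t,z_t\rangle\ge s_t$ for all $t\in I$.
\end{itemize}
\end{definition}

The following mechanism $\M_{m,I,N}$ on $N\ge2m$ records hides true reports among random ones, in the style of RAPPOR~\cite{EPK}. Let $q=2m/N$. Each record independently selects at most one scale, choosing $t\in I$ with probability $qt^{1-\alpha}$, and if it selects $t$ it marks the cell $(t,j_t,e_t)$. In addition, every cell $(t,j,e)$ is independently marked as noise with probability $t^{-\alpha}$. The answer is
\[
a_t(j)=\one[(t,j,+1)\text{ is marked}]-\one[(t,j,-1)\text{ is marked}],
\]
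except that $a_t$ is replaced by $0$ if it has more than $5s_t$ nonzero entries. Write
\[
\psi_t(u)=\min\{tu,\ t^{1-\alpha}\}.
\]

\begin{lemma}\label{lem:mech}
The mechanism $\M=\M_{m,I,N}$ solves $\T_{m,I}$ with probability $9/10$. There is $C_1=C_1(\alpha)\ge4$ such that, for all $x\sim x'$ and $(u,v)\in Z(\M(x),\M(x'))$,
\begin{equation}\label{eq:power}
v-u\le C_1q\max_{t\in I}\psi_t(u),
\end{equation}
and, for all $2\le k\le\infty$,
\begin{equation}\label{eq:upper}
e^{\rho^k_\alpha(\M)/\theta}\le1+C_1q\min\{k,|I|\}^{1/\alpha}.
\end{equation}
\end{lemma}

\subsection{Every solution leaks at every scale}

The lower bound is a tracing argument in the spirit of~\cite{BUV}. Let $\M$ be any mechanism on $N$ records for $\T_{m,I}$. Draw $z$ uniformly, $x$ from $\mu_z^N$, and an index $i$ uniformly. Obtain $x'$ from $x$ by redrawing record $i$ from $\mu_z$. Define
\[
P^*=\text{law of }(x_i,x_i',\M(x)),\qquad Q^*=\text{law of }(x_i,x_i',\M(x')).
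\]
We call $(P^*,Q^*)$ the \emph{tracing pair} of $\M$. It is a finite mixture of post-processings of pairs $(\M(x),\M(x'))$ with $x\sim x'$. So it inherits any bound that $\M$ satisfies in a quasi-convex divergence with the data-processing inequality. Swapping the first two components exchanges $P^*$ and $Q^*$, so $Z(P^*,Q^*)$ is also invariant under $(u,v)\mapsto(v,u)$.

\begin{lemma}\label{lem:trace}
Suppose that $\M$ solves $\T_{m,I}$ with probability $2/3$. Then for each $t\in I$ there is an event $S_t$ with
\begin{equation}\label{eq:trace}
P^*(S_t)\ge\frac m{4N}\,t^{1-\alpha},\qquad Q^*(S_t)\le5t^{-\alpha}.
\end{equation}
Moreover, there is $c_1=c_1(\alpha)>0$ such that, for all $2\le k\le\infty$,
\begin{equation}\label{eq:lower}
e^{\rho^k_\alpha(\M)/\theta}\ge c_1\frac mN\min\{k,|I|\}^{1/\alpha}.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:hier}
Fix $\rho>0$. The following hold with constants depending only on $\alpha$ and $\rho$.
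\begin{enumerate}
\item[(a)] For every $2\le k\le\infty$, the least number of records on which a mechanism with $\rho_\alpha^k\le\rho$ can solve $\T_{m,T_m}$ with probability $2/3$ (or $9/10$) is
\[
\Theta\big(m\cdot\min\{k,\log m\}^{1/\alpha}\big).
\]
\item[(b)] For all integers $n,k\ge2$ there is a mechanism $\M$ on $n$ records with $\rho_\alpha^k(\M)\le\rho$ such that every $\M'$ that is $1/5$-close to $\M$ has
\[
\rho_\alpha(\M')\ge\frac1{\alpha-1}\log\Big(1+\frac{\log n}k\Big)-O(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas~\ref{lem:mech} and~\ref{lem:trace}. In part (b) we may assume that $n$ is large and $k\le\log n$, since otherwise the claim is trivial. Let $m=\lfloor c_2n/k^{1/\alpha}\rfloor$, where
\begin{equation}\label{eq:c2}
c_2=\min\Big\{\frac12,\ \frac{e^{\rho/\theta}-1}{2C_1}\Big\},
\end{equation}
and take $\M=\M_{m,T_m,n}$. By \eqref{eq:upper}, $\rho_\alpha^k(\M)\le\rho$. Any $1/5$-close $\M'$ solves $\T_{m,T_m}$ with probability $7/10$. So \eqref{eq:lower} with $k=\infty$ gives $e^{\rho_\alpha(\M')/\theta}=\Omega(((\log n)/k)^{1/\alpha})$. Take logarithms and use $\theta/\alpha=1/(\alpha-1)$.
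\end{proof}

\section{Applications}

\subsection{Conversion from DP back to RDP}

Balle et al.~\cite{BBGHS} proved that an $(\alpha,\rho)$-RDP mechanism satisfies
\begin{equation}\label{eq:conv}
\M(x)(S)\le e^{\varepsilon(\delta)}\M(x')(S)+\delta,\qquad \varepsilon(\delta)=\rho+\log\frac{\alpha-1}\alpha-\frac{\log\delta+\log\alpha}{\alpha-1},
\end{equation}
for all $x\sim x'$, $S\subseteq Y$ and $0<\delta<1$. This rule can be reversed at a doubly logarithmic cost.

\begin{corollary}\label{cor:converse}
Let $\rho\ge0$ and $0<\tau\le1/3$. A mechanism on $n$ records that satisfies \eqref{eq:conv} for all $\delta$ is $\tau$-close to an $(\alpha,\rho')$-RDP mechanism, where
\[
\rho'=\rho+\frac{\log\big(\rho+\log(n/\tau)\big)}{\alpha-1}+O_\alpha(1).
\]
\end{corollary}

\begin{proof}
Let $p=\M(x)(S)>0$ and $p'=\M(x')(S)$. For $\delta=p/\alpha$, inequality \eqref{eq:conv} rearranges to $p^\alpha (p')^{1-\alpha}\le e^{(\alpha-1)\rho}$. Adding the same bound for the complement of $S$ gives $\rho_\alpha^2(\M)\le\rho+(\log2)/(\alpha-1)$. Now apply Theorem~\ref{thm:main} with $k=2$ and $\eta=1$.
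\end{proof}

A mechanism with $\rho^2_\alpha\le\rho$ satisfies \eqref{eq:conv}, because the indicator of $S$ applied to its output is $(\alpha,\rho)$-RDP. Theorem~\ref{thm:hier}(b) therefore shows that the coefficient $1/(\alpha-1)$ of $\log\log n$ cannot be improved.

\subsection{On truncated concentrated differential privacy}

The mechanism $\M'$ of Theorem~\ref{thm:main} does not depend on $\beta$, so the theorem handles a bounded range of orders at once.

\begin{corollary}
Let $1<\omega<\infty$, $0<\eta\le1$ and $0<\tau\le1/3$. There is $k=O_{\omega,\eta}(\rho+\log(n/\tau))$ such that every mechanism on $n$ records with $\rho^k_\beta(\M)\le\beta\rho$ for all $1<\beta<\omega$ is $\tau$-close to a $((1+\eta)\rho,\omega)$-tCDP mechanism.
\end{corollary}

\begin{proof}
Letting $\beta$ increase to $\omega$ for each fixed binary test gives $\rho^2_\omega(\M)\le\omega\rho$. Apply the first bound in \eqref{eq:main}, with $\omega$, $\omega\rho$ and $\eta/2$ in place of $\alpha$, $\rho$ and $\eta$.
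\end{proof}

\subsection{Sample complexity}

The loss in $\rho$ can be exchanged for additional samples. The coupling in the next proof is standard in privacy amplification by subsampling~\cite{BBG,WBK}.

\begin{theorem}\label{thm:samples}
For $\rho>0$ there is $C=C(\alpha,\rho)$ with the following property. Let $\M$ be a mechanism on $n$ records with $\rho_\alpha^k(\M)\le\rho$ for some $k\ge2$, let $0<\tau\le1/3$, and let
\[
N\ge Cn\Big(1+\frac{\log(n/\tau)}k\Big)^{1/\alpha}.
\]
Then there is an $(\alpha,\rho)$-RDP mechanism $\M''$ on $N$ records such that, for every $\mu\in\prob(X)$, the output of $\M''$ on $\mu^N$ is within total variation distance $\tau$ of the output of $\M$ on $\mu^n$.
\end{theorem}

\begin{proof}
Take $\M'$ from Theorem~\ref{thm:main} with $\eta=1$, so that $B:=e^{\rho_\alpha(\M')/\theta}\le e^{\rho/\theta}A_k^{1/\alpha}$. Let $\M''(x)=\EE_J\,\M'(x_J)$, where $J$ is a uniformly random ordered tuple of $n$ distinct indices. The claim about $\mu^N$ is immediate.

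Let $x,x'$ differ only at $i$, and let $P_1=\EE[\M'(x_J)\mid i\in J]$. The terms with $i\notin J$ are the same for $x$ and $x'$, so $\M''(x)\le\M''(x')+(n/N)P_1$. Define $J'=J$ if $i\in J$, and otherwise obtain $J'$ by replacing a uniformly random entry of $J$ with $i$. Then $J'$ is uniform among the tuples containing $i$, and $x_{J'}\sim x'_J$. By quasi-convexity, $D^\alpha(P_1\|\M''(x'))\le\rho_\alpha(\M')$. Minkowski's inequality in $L^\alpha(\M''(x'))$ now gives
\[
e^{\rho_\alpha(\M'')/\theta}\le1+(n/N)B,
\]
which is at most $e^{\rho/\theta}$ when $C$ is large enough.
\end{proof}

By Theorem~\ref{thm:hier}(a), for constant $\tau\le1/5$ this bound on $N$ is tight up to a constant factor, for every $k$.

\section{Optimality among all $k$-generated divergences}

The $k$-cut is only one $k$-generated divergence. Another one, perhaps tuned to the sample size, might approximate RDP more closely. We now rule this out.

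Given a divergence $\Delta$ and a threshold $r$, call $\M$ \emph{$\Delta$-private} if $\Delta(\M(x)\|\M(x'))\le r$ for all $x\sim x'$. Every $f$-DP guarantee has this form with $\Delta$ quasi-convex and $2$-generated: let $\Delta$ be the supremum, over binary tests, of the distance from the pair of errors to the allowed convex region, and let $r=0$.

For two privacy definitions $\mathcal A$ and $\mathcal B$, write $\mathcal A[n]\preceq\mathcal B[n']$ if every task solved with probability $9/10$ by an $\mathcal A$-private mechanism on $n$ records is solved with probability $2/3$ by a $\mathcal B$-private mechanism on $n'$ records. Fix $\rho>0$ and abbreviate $(\alpha,\rho)$-RDP to $\RDP$. For $\Delta=\overline{D^\alpha}^k$ and $r=\rho$, Theorem~\ref{thm:samples} gives
\[
\RDP[n]\preceq\Delta[n]\preceq\RDP\big[O\big(n(1+(\log n)/k)^{1/\alpha}\big)\big].
\]

\begin{theorem}\label{thm:optimal}
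There is $c=c(\alpha,\rho)>0$ with the following property. Let $k\ge2$, let $\Delta$ be any quasi-convex $k$-generated divergence with any threshold $r$, and let $n_0\le n_1\le n_2$. If $\RDP[n_0]\preceq\Delta[n_1]$ and $\Delta[n_1]\preceq\RDP[n_2]$, then
\[
n_2\ge c\,n_0\Big(1+\frac{\log n_0}k\Big)^{1/\alpha}.
\]
\end{theorem}

The first relation forces $\Delta$ to permit leakage at any $k-1$ scales. Being $k$-generated, $\Delta$ must then permit leakage at all scales together, and RDP needs more data to do the same.

\begin{proof}
We may assume that $n_0$ is large, $k\le\log n_0$ and $n_2\le n_0\log n_0$, since otherwise the claim holds for a small $c$. With $c_2$ as in \eqref{eq:c2}, put
\[
m=\lfloor c_2n_0/k^{1/\alpha}\rfloor,\qquad m'=\lfloor m/(80C_1)\rfloor,\qquad J=T_m\cap T_{m'},\qquad \pi=\frac m{4n_1}.
\]
Then $|J|=\Omega(\log n_0)$. Also $\pi=\Omega(1/\log^2n_0)$, so $\pi t\ge10$ for every $t\in J$.

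\emph{Step 1: pairs that $\Delta$ must allow.}
Let $I\subseteq J$ with $1\le|I|\le k-1$. By Lemma~\ref{lem:mech}, $\M_{m,I,n_0}$ satisfies $\RDP$ and solves $\T_{m,I}$ with probability $9/10$. Hence some $\Delta$-private mechanism on $n_1$ records solves $\T_{m,I}$ with probability $2/3$. Its tracing pair $(P_I^*,Q_I^*)$ satisfies $\Delta(P_I^*\|Q_I^*)\le r$. Let $Z_I=Z(P_I^*,Q_I^*)$.

By \eqref{eq:trace} and $\pi t\ge10$, for each $t\in I$ the set $Z_I$ contains a point $(u_t,v_t)$ with $u_t\le5t^{-\alpha}$ and $v_t-u_t\ge\pi t^{1-\alpha}/2$. So it contains the triangle spanned by this point, $(0,0)$ and $(1,1)$. At first coordinate $u$, the height of this triangle above the diagonal is at least $\pi tu/10$ if $u\le u_t$, and at least $\pi t^{1-\alpha}/4$ if $u_t<u\le1/2$. Therefore
\begin{equation}\label{eq:triangle}
(u,u+d)\in Z_I\quad\text{whenever }t\in I,\ \ 0\le u\le\tfrac12,\ \ 0\le d\le\tfrac{\pi}{10}\psi_t(u).
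\end{equation}

\emph{Step 2: the mechanism $\M=\M_{m',J,n_1}$ is $\Delta$-private.}
Its rate $q=2m'/n_1$ satisfies $C_1q\le\pi/10$. Fix $x\sim x'$ and a rule $\gamma$ with $k$ decisions, and let $P=\gamma(\M(x))$ and $Q=\gamma(\M(x'))$. Order the decisions by decreasing likelihood ratio. By the Neyman--Pearson lemma, $Z(P,Q)$ is the convex hull of $(0,0)$, $(1,1)$, the $k-1$ points given by the nonempty proper initial segments of this order, and their images under $(u,v)\mapsto(1-u,1-v)$.

Let $(u,v)$ be one of these $k-1$ points. Put $u^\circ=\min\{u,v,1-u,1-v\}\le1/2$ and $d=|v-u|$. By complementing the test and exchanging $x$ with $x'$ if necessary, we turn $(u,v)$ into $(u^\circ,u^\circ+d)$. So by \eqref{eq:power} there is $t\in J$ with $d\le\frac\pi{10}\psi_t(u^\circ)$.

Let $I$ consist of one such $t$ for each of the $k-1$ points. By \eqref{eq:triangle} and the two symmetries of $Z_I$, all these points lie in $Z_I$. Hence $Z(P,Q)\subseteq Z_I$. Theorem~\ref{thm:blackwell} and the data-processing inequality give $\Delta(P\|Q)\le\Delta(P_I^*\|Q_I^*)\le r$. Since $\gamma$ was arbitrary and $\Delta$ is $k$-generated, $\Delta(\M(x)\|\M(x'))\le r$.

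\emph{Step 3: the cost under RDP.}
By Lemma~\ref{lem:mech}, $\M$ solves $\T_{m',J}$ with probability $9/10$. Hence an $\RDP$ mechanism on $n_2$ records solves it with probability $2/3$. By \eqref{eq:lower},
\[
n_2\ge c_1e^{-\rho/\theta}m'|J|^{1/\alpha}=\Omega\big(n_0((\log n_0)/k)^{1/\alpha}\big).\qedhere
\]
\end{proof}

\section{Conclusion}

No finite number of decisions characterizes the R\'enyi divergence, but $\Theta(\log n)$ decisions characterize the mechanisms that R\'enyi differential privacy allows on $n$ records, up to a small statistical distance and a small loss in the parameter. Binary tests capture its sample complexity up to a factor $\Theta((\log n)^{1/\alpha})$, and no other convex privacy region does better. Our construction evaluates output probabilities of the given mechanism, so it need not be computationally efficient. An efficient version, the best dependence of the constants on $\alpha$, and the case $\alpha=1$ are not addressed here.

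\appendix

\section{Omitted Proofs}

We use some elementary facts about $f_\beta$. It is convex and nonnegative, vanishes at $1$, and is monotone on each side of $1$. We can write
\[
f_\beta(t)=t\,g_\beta(t)-t+1,\qquad g_\beta(t)=\frac{t^{\beta-1}-1}{\beta-1}=\int_0^{\log t}e^{(\beta-1)u}\,du .
\]
The function $g_\beta(t)$ is nondecreasing in both $t$ and $\beta$, and $g_\beta(t)\ge\log t$. Hence, for $1<\beta\le\alpha$,
\begin{equation}\label{eq:fbound}
f_\beta\le f_\alpha\qquad\text{and}\qquad f_\beta(t)\le1+t\,g_\beta(t)\le1+\frac{t^\alpha}{\alpha-1}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:envelope}}

Let $x$ and $x'$ agree outside coordinate $i$, so that $x^i=(x')^i$. Conditioned on $i\in T$, the dataset $(x')^T$ has the unconditional law of $(x^i)^T$. Hence $P_{x'}\ge b\,P_{x^i}\ge e^{-\lambda_x}P_x$, which is the first claim.

For any $i$ and $t>0$, let $S=\{P_x>tP_{x^i}\}$. By \eqref{eq:weak},
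\[
P_x(S)^\theta\le e^\rho P_{x^i}(S)\le e^\rho P_x(S)/t .
\]
Since $\theta-1=1/(\alpha-1)$, this gives $P_x(S)\le(e^\rho/t)^{\alpha-1}$. Taking $t=be^s$ and summing over $i$,
\[
P_x(\lambda_x>s)\le n\,(e^\rho/b)^{\alpha-1}e^{-(\alpha-1)s}.
\]
Now apply \eqref{eq:weak} to the pair $(P_{x'},P_x)$ and use $n\le1/b$:
\[
P_{x'}(\lambda_x>s)\le\big((e^\rho/b)^\alpha e^{-(\alpha-1)s}\big)^{1/\theta}=(e^\rho/b)^{\alpha-1}e^{-\alpha s/\theta^2}.
\]
The last equality uses $\alpha/\theta=\alpha-1$.\qed

\subsection{Proof of Lemma~\ref{lem:discount}}

\paragraph{Properties of $h$.}
Put $K=\theta^3$. The function $h$ is nondecreasing, vanishes on $[0,\Lambda]$, and satisfies $h(s)\le s/\Lambda$. We have $h(s)+\eta=\eta\max\{1,(s/\Lambda)^{1/6}\}$ and $K^{1/6}=\sqrt\theta\le1+\frac1{2(\alpha-1)}$. Therefore
\begin{equation}\label{eq:slow}
(\alpha-1)\big(h(Ks)-h(s)\big)\le\tfrac12\big(h(s)+\eta\big).
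\end{equation}

\paragraph{Choice of $C_0$.}
Fix $x\sim x'$. Write $Q=P_{x'}$, $w=w_x$, $w'=w_{x'}$, $\lambda=\max\{\lambda_x,\lambda_{x'}\}$ and $\nu=(\alpha-\frac12)/\theta^2$. By Lemma~\ref{lem:envelope}, applied to the pairs $(x,x')$ and $(x',x')$,
\[
\EE_Q\big[e^{\nu\lambda}\one[\lambda>\Lambda]\big]\le\sum_{j\ge0}e^{\nu(\Lambda+j+1)}Q(\lambda>\Lambda+j)\le2e^\nu(e^\rho/b)^{\alpha-1}\sum_{j\ge0}e^{-(\Lambda+j)/(2\theta^2)}.
\]
We have $\log(e^\rho/b)\le2\ell$ and $\log(1/\sigma)\le2\ell+\log(1/\eta)$. So we can choose $C_0=C_0(\alpha,\eta)$ such that, for all $x\sim x'$,
\begin{equation}\label{eq:Lambda}
\EE_Q\big[e^{\nu\lambda}\one[\lambda>\Lambda]\big]\le\sigma,\qquad \Lambda\ge2\theta^2(\alpha-1),\qquad \Lambda\ge2K/\eta.
\end{equation}

\paragraph{The output $\bot$.}
Taking $x'=x$ in \eqref{eq:Lambda} gives $P_x(w_x<1)\le\sigma$. Hence $\M'(x)(\bot)\in[\tau/3,\tau/3+\sigma]$ for every $x$, and $\M'(x)$ is within $2\tau/3$ of $P_x$. In turn $P_x$ is within $nb=\tau/3$ of $\M(x)$. This proves closeness.

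The ratio $\M'(x)(\bot)/\M'(x')(\bot)$ lies in $[1/2,2]$, where $f_\beta(t)\le f_\alpha(t)=O_\alpha(|t-1|)$. So $\bot$ contributes $O_\alpha(\sigma)$ to $H^\beta(\M'(x)\|\M'(x'))$.

\paragraph{The other outputs.}
They contribute at most $\EE_Q[F]$, where $F=w'f_\beta(Lw/w')$. We bound $F$ pointwise.

\emph{Case 1: $\lambda\le\Lambda$.} Then $w=w'=1$. Also $\log L\le\lambda_x\le\Lambda$ by Lemma~\ref{lem:envelope}, so $W(L)=1$. Thus $F=f_\beta(L)W(L)$.

\emph{Case 2: $\lambda>\Lambda$ and $\log L\le\lambda/K$.} We have $w,w'\le1$ and $w'\ge e^{-\lambda/\Lambda}$. By \eqref{eq:fbound},
\[
F\le1+\frac{L^\alpha(w')^{1-\alpha}}{\alpha-1}\le1+\frac{\exp\big((\alpha/K+(\alpha-1)/\Lambda)\lambda\big)}{\alpha-1}\le\theta e^{\nu\lambda}.
\]
The last step uses $\alpha/K=(\alpha-1)/\theta^2$ and $(\alpha-1)/\Lambda\le1/(2\theta^2)$.

\emph{Case 3: $\lambda>\Lambda$ and $s:=\log L>\lambda/K$.} Now $\lambda_x\ge s$ and $\lambda_{x'}\le Ks$. So $w\le e^{-h(s)}$ and $w'\ge e^{-h(Ks)}$, and hence $w/w'\le\kappa:=e^{h(Ks)-h(s)}$, where $\kappa\ge1$. By \eqref{eq:fbound} and the monotonicity of $g_\beta$,
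\[
F\le1+Le^{-h(s)}g_\beta(L\kappa).
\]
We have $g_\beta(L\kappa)=\kappa^{\beta-1}g_\beta(L)+g_\beta(\kappa)$ and $g_\beta(\kappa)\le\kappa^{\beta-1}\log\kappa$. Moreover
\[
\log\kappa\le h(Ks)\le Ks/\Lambda\le\tfrac\eta2s\le\tfrac\eta2g_\beta(L).
\]
Thus $g_\beta(L\kappa)\le(1+\frac\eta2)\kappa^{\alpha-1}g_\beta(L)$. By \eqref{eq:slow}, $e^{-h(s)}\kappa^{\alpha-1}\le e^{\eta/2}W(L)$. Finally $g_\beta(L)\ge s>\Lambda/K\ge2/\eta$, so $f_\beta(L)\ge L(g_\beta(L)-1)\ge(1-\frac\eta2)Lg_\beta(L)$. Together these give
\[
F\le1+\frac{(1+\eta/2)\,e^{\eta/2}}{1-\eta/2}f_\beta(L)W(L)\le1+e^{2\eta}f_\beta(L)W(L).
\]

In all three cases, $F\le e^{2\eta}f_\beta(L)W(L)+\theta e^{\nu\lambda}\one[\lambda>\Lambda]$. Taking expectations and using \eqref{eq:Lambda} finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:bins}}

Outputs with $f_\beta(L)<\sigma$ contribute at most $\sigma$. Partition the others into the bins
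\[
E_j^\pm=\big\{y:\ \pm(L(y)-1)>0,\ \ \sigma e^{\eta j}\le f_\beta(L(y))<\sigma e^{\eta(j+1)}\big\},\qquad j\ge0.
\]
For a nonempty bin $E$ put $G(E)=Q(E)f_\beta(P(E)/Q(E))$, and put $G(\emptyset)=0$. Each bin is the preimage under $L$ of an interval on which $f_\beta$ varies by a factor at most $e^\eta$. The ratio $P(E)/Q(E)$ is the $Q$-average of $L$ over $E$, so it lies in that interval. Hence
\[
\EE_Q[f_\beta(L)\one_E]\le e^\eta G(E).
\]
Any $k-1$ bins and the complement of their union define a rule with $k$ decisions. Since $f_\beta\ge0$, the sum of $G$ over any $k-1$ bins is at most $B:=\overline{H^\beta}^k(P\|Q)$.

By \eqref{eq:fbound}, $f_\beta(L)\le\theta e^{\alpha\log_+L}$. So on $E_j^\pm$ we have
\[
\log_+L\ge r_j:=\frac{(\eta j-\log(\theta/\sigma))_+}\alpha,\qquad W(L)\le W_j:=e^{-h(r_j)/2}.
\]
The sequence $W_j\le1$ is nonincreasing, and
\[
\sum_{j\ge0}W_j\le1+\frac{\log(\theta/\sigma)}\eta+\frac\alpha\eta\int_0^\infty e^{-h(s)/2}\,ds=O_{\alpha,\eta}(\ell),
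\]
because the integral is $\Lambda$ times a finite constant depending on $\eta$.

List the bins as $E_0^+,E_0^-,E_1^+,E_1^-,\dots$, give $E_j^\pm$ the weight $W_j$, and cut the list into consecutive blocks of $k-1$ bins. The weights in the first block are at most $1$. The weights in each later block are at most the average weight of the preceding block. Therefore
\[
\sum_{j,\pm}W_j\,G(E_j^\pm)\le B\Big(1+\frac2{k-1}\sum_{j\ge0}W_j\Big)\le B\,(1+C'\ell/k),
\]
which proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:mech}}

\paragraph{Accuracy.}
Draw the records from $\mu_z$ and fix $t\in I$. Call the cell $(t,j,e)$ correct if $e=z_t(j)$. Incorrect cells are marked only by noise, so the number of marked ones is binomial with mean $mt\cdot t^{-\alpha}=s_t$.

A given record marks a given correct cell with probability $p=qt^{1-\alpha}/(mt)=2t^{-\alpha}/N$. So a correct cell is marked with probability
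\[
1-(1-t^{-\alpha})(1-p)^N\in\big[1-e^{-3t^{-\alpha}},\ 3t^{-\alpha}\big].
\]
For large $m$, the number of marked correct cells therefore has mean in $[2.9s_t,3s_t]$. Its variance is at most its mean: the indicators of two different cells are nonpositively correlated, since $1-2p\le(1-p)^2$.

By Chebyshev's inequality, with probability $1-O(1/s_t)$ there are between $2.5s_t$ and $3.5s_t$ marked correct cells and at most $1.5s_t$ marked incorrect cells. Then $a_t$ has at most $5s_t$ nonzero entries and $\langle a_t,z_t\rangle\ge s_t$. The total failure probability over all $t$ is $O((\log m)/\sqrt m)\le1/10$.

\paragraph{Privacy.}
Let $x,x'$ be arbitrary datasets that agree outside record $i$. Let $R$ be the law of the set of noise marks. Let $P$ and $Q$ be the laws of this set after adding the mark of record $i$ (if any) under $x$ and $x'$, respectively. The pair $(\M(x),\M(x'))$ is a post-processing of $(P,Q)$, so it suffices to treat $(P,Q)$.

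Let $E_t$ be the event that the set contains the cell of $x_i$ at scale $t$. Then $R(E_t)=t^{-\alpha}$, and adding this cell to the noise gives a distribution with density $t^\alpha\one_{E_t}$ with respect to $R$. With $p_0=1-q\sum_{t\in I}t^{1-\alpha}\ge1/2$ and $V=\sum_{t\in I}t\one_{E_t}$, we get $P=(p_0+qV)R$. Likewise $Q\ge p_0R$. Hence
\[
P\le Q+qVR\qquad\text{and}\qquad R\le2Q.
\]

For a test $\varphi$ with $Q(\varphi)=u$, it follows that
\[
P(\varphi)-u\le q\sum_{t\in I}t\min\{2u,t^{-\alpha}\}\le2q\sum_{t\in I}\psi_t(u).
\]
Along the powers of two, $tu$ increases geometrically and $t^{1-\alpha}$ decreases geometrically. So the last sum is at most $(2+(1-2^{1-\alpha})^{-1})\max_{t\in I}\psi_t(u)$. This proves \eqref{eq:power}, with $C_1=4+2(1-2^{1-\alpha})^{-1}$.

Next, $\psi_t(u)\le u^{1-1/\alpha}$. So a decision that has probability $u$ under $Q$ has likelihood ratio at most $1+C_1qu^{-1/\alpha}$. For a rule with $k$ decisions, Minkowski's inequality gives
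\[
\exp\big(\overline{D^\alpha}^k(P\|Q)/\theta\big)\le1+C_1qk^{1/\alpha}.
\]
Finally, $V\le2\max_t t\one_{E_t}$, so $\EE_R[V^\alpha]\le2^\alpha|I|$. By Minkowski's inequality again,
\[
\exp\big(D^\alpha(P\|Q)/\theta\big)\le1+q\big(2^{\alpha-1}\EE_R[V^\alpha]\big)^{1/\alpha}\le1+4q|I|^{1/\alpha}.
\]
The last two bounds give \eqref{eq:upper}.\qed

\subsection{Proof of Lemma~\ref{lem:trace}}

Let $S_t$ be the event that the scale-$t$ key of the first component $x_i$ lies in $\supp(a_t)$, where $a$ is the third component. Under $Q^*$ this key is uniform and independent of $(z,x')$, hence of $a$. So $Q^*(S_t)\le5s_t/(mt)=5t^{-\alpha}$.

Now let $a$ be drawn from $\M(x)$. Given $x$ and $a$, the labels $z_t(j)$ of keys that do not occur in $x$ are independent uniform signs. Their contribution to $\langle a_t,z_t\rangle$ has mean zero and variance at most $5s_t$, so it exceeds $s_t/2$ with probability at most $20/s_t\le1/6$. The answer is valid with probability at least $2/3$. Hence, with probability at least $1/2$, at least $s_t/2$ keys occurring in $x$ lie in $\supp(a_t)$. Since $i$ is uniform, $P^*(S_t)\ge s_t/(4N)$. This proves \eqref{eq:trace}.

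For \eqref{eq:lower}, choose $I'\subseteq I$ of size $d=\min\{k-1,|I|\}$, and consider the decision rule
\[
\Gamma=\max_{t\in I'}t^{\alpha-1}\one_{S_t},
\]
which takes at most $k$ values. The scales are powers of two, so $\Gamma\ge(1-2^{1-\alpha})\sum_{t\in I'}t^{\alpha-1}\one_{S_t}$. Also $\Gamma^\theta\le\sum_{t\in I'}t^\alpha\one_{S_t}$. By \eqref{eq:trace},
\[
\EE_{P^*}[\Gamma]\ge(1-2^{1-\alpha})\frac{md}{4N},\qquad \EE_{Q^*}[\Gamma^\theta]\le5d.
\]
The R\'enyi divergence of order $\alpha$ between the laws of $\Gamma$ under $P^*$ and $Q^*$ is at most $\rho_\alpha^k(\M)$. H\"older's inequality for these laws gives
\[
\EE_{P^*}[\Gamma]\le e^{\rho_\alpha^k(\M)/\theta}\,(5d)^{1/\theta}.
\]
Since $1-1/\theta=1/\alpha$ and $d\ge\frac12\min\{k,|I|\}$, inequality \eqref{eq:lower} follows.\qed

\end{document}
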